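\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\td}{\mathrm{d}}
\newcommand{\mc}{\mathcal}
\newcommand{\mf}{\mathfrak}
\newcommand{\del}{\partial}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assm}{Assumption}
\newtheorem{defn}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{On robustness of stochastic differential equations with a Lyapunov function: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a stochastic differential equation with locally Lipschitz coefficients and a strict, radially unbounded Lyapunov function that is $\mc C^2$ away from the origin.
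Moldenhauer, Ne\v{s}i\'c, Granzotto, Postoyan and Teel proved that its origin remains globally asymptotically stable in probability under locally Lipschitz perturbations that stay below a suitable positive definite function of the state and admit complete solutions.
We give a short proof of this theorem under the same hypotheses.
The perturbation bound is half the distance to the set where the Lyapunov decrease fails.
Stability and attractivity then both come from one supermartingale, and no stochastic Lyapunov theorem is invoked.
Under growth conditions on the derivatives of the Lyapunov function, the same bound is locally proportional to the state.
An example shows that the Lyapunov hypothesis does not imply stochastic input-to-state stability, even after a continuous positive scaling of the input.
\end{abstract}

\section{Introduction}
An equilibrium is robustly stable if its stability survives small errors in the model.
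When convergence to the equilibrium is to be preserved, it is natural to measure these errors against a margin that depends on the state and is zero only at the equilibrium.
For ordinary differential equations, such a margin is obtained from a smooth converse Lyapunov theorem \cite{lin}, and a related input scaling yields input-to-state stability (ISS) \cite{sontag}.
Converse theorems and robustness for discrete-time stochastic systems are treated in \cite{teel}.

For stochastic differential equations (SDEs), Moldenhauer et al.\ \cite[Theorem~1]{source} showed that global asymptotic stability in probability (GASp) has such a margin whenever the nominal system has a strict, radially unbounded Lyapunov function that is $\mc C^2$ away from the origin.
Their proof, the only earlier one we know of, has two parts.
The first builds the margin.
It finds a maximal admissible input radius on each annulus by uniform continuity, proves that this radius is monotone on either side of the unit sphere, averages it by two integrals, and repairs the result at the radii $0$ and $1$.
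The second part quotes Khasminskii's Lyapunov theorem \cite[Theorem~5.8]{khasminskii}.
That theorem rests in turn on the inaccessibility of the origin, a recurrence criterion and the strong Markov property.

The purpose of this note is to simplify both parts.
The state--input pairs at which the Lyapunov inequality holds strictly form an open set, and we take as margin half the distance from $(x,0)$ to its complement.
A distance function is already continuous, so the annuli, the monotonicity argument and the regularization all disappear.
If one quotes \cite[Theorem~5.8]{khasminskii}, as \cite{source} does, this one paragraph is the whole proof.
We also prove the second part directly, from It\^o's formula, Fatou's lemma and two textbook properties of nonnegative supermartingales.
Inaccessibility, recurrence and the Markov property are not used.
The lack of smoothness at the origin is handled by observing that a solution stopped there is still a solution.

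The tools themselves are classical.
Measuring the width of an open neighbourhood by the distance to its complement is folklore in topology.
The supermartingale approach to stability goes back to Bucy \cite{bucy} and Kushner \cite{kushner}.
Deducing attractivity from the convergence of the Lyapunov function and the integrability of its decay rate is the method of the stochastic LaSalle theorems of Mao \cite{mao} and of Deng, Krsti\'c and Williams \cite{deng}, where the Lyapunov function is $\mc C^2$ at the origin as well.
Our contribution is the shorter route to \cite[Theorem~1]{source} that these tools provide.

We also examine two results that \cite{source} derives from its margin.
Under growth conditions on the derivatives of the Lyapunov function, our margin is locally proportional to the state.
This recovers \cite[Theorem~2]{source} without differentiability of the coefficients.
The Lyapunov inequality in \cite[Theorem~4]{source} follows too, but we show by an example that the stochastic ISS conclusion drawn from it can fail.

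Sections \ref{s:prelim} and \ref{s:problem} fix the definitions and the setting.
The robustness results are stated in Section \ref{s:robust}, and ISS is discussed in Section \ref{s:iss}.
The complete proof of the main theorem occupies Sections \ref{s:proof:prop} and \ref{s:proof:main}, and Section \ref{s:conclusion} gives a summary.

\textbf{Notation.}
We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $\|\cdot\|$ for the Frobenius norm, $\dist$ for the Euclidean distance from a point to a set, and $s\wedge t:=\min\{s,t\}$.
The comparison classes $\mc K$, $\mc K_\infty$ and $\mc{KL}$ have their usual meaning \cite{kellett}.
The class $\mc{PD}$ consists of the continuous functions $\R^n\to\R_{\geq0}$ that vanish exactly at $0$.
The class $\mc C_0^2(\R^n)$ consists of the continuous functions $\R^n\to\R$ that are $\mc C^2$ on $\R^n\setminus\{0\}$.

\section{Preliminaries}\label{s:prelim}
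\subsection{Strong solutions}
Let $w_t$ be a $p$-dimensional Brownian motion with respect to a filtration $\mc F_t$ satisfying the usual conditions \cite{karatzas}, and consider
\begin{equation}
    \td x=\overline f(t,x)\td t+\overline g(t,x)\td w \label{eq:general}
\end{equation}
on $\R^n$.
The coefficients are measurable, vanish at $x=0$, and are locally Lipschitz in $x$ uniformly in $t$.
A \emph{solution} from $x_0\in\R^n$ at time $t_0\geq0$ is a continuous adapted process $x_t$, defined for all $t\geq t_0$, such that almost surely
\[
    x_t=x_0+\int_{t_0}^t\overline f(s,x_s)\td s+\int_{t_0}^t\overline g(s,x_s)\td w_s .
\]
It is \emph{unique} if every solution with the same initial data almost surely has the same path.

\subsection{Stability notions}
We use the terminology of \cite[Definition~2]{source}.

\begin{defn}
Let \eqref{eq:general} have a unique solution for all $x_0$ and $t_0$.
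The origin is \emph{stable in probability} if, for each $\varepsilon>0$ and $t_0\geq0$, we have $\P[\sup_{t\geq t_0}|x_t|>\varepsilon]\to0$ as $x_0\to0$.
It is \emph{GASp} if, in addition, $x_t\to0$ almost surely as $t\to\infty$ for all $x_0$ and $t_0$.
\end{defn}

\subsection{Nonnegative supermartingales}
Every continuous nonnegative supermartingale $Y_t$, $t\geq t_0$, has the following properties; apply \cite[Theorems~1.3.8 and 1.3.15]{karatzas} to $-Y$.
\begin{itemize}
    \item[(M1)] $\P[\sup_{t\geq t_0}Y_t>\lambda]\leq\E[Y_{t_0}]/\lambda$ for all $\lambda>0$.
    \item[(M2)] Almost surely, $Y_t$ has a finite limit as $t\to\infty$.
\end{itemize}

\section{Problem statement}\label{s:problem}
Let $f:\R^n\times\R^m\to\R^n$ and $g:\R^n\times\R^m\to\R^{n\times p}$ be locally Lipschitz and zero at $(0,0)$.
Their second argument $u$ is the perturbation, and $u=0$ gives the nominal system.
We seek a bound on $\mf u:\R_{\geq0}\times\R^n\to\R^m$ under which the origin is GASp for
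\begin{equation}
    \td x=f(x,\mf u(t,x))\td t+g(x,\mf u(t,x))\td w. \label{eq:perturbed}
\end{equation}
For $V\in\mc C_0^2(\R^n)$, $x\neq0$ and $u\in\R^m$, put
\[
    \mc L_uV(x):=\tfrac{\del V(x)}{\del x}f(x,u)
    +\tfrac12\Tr\Big(g(x,u)^\top\tfrac{\del^2V(x)}{\del x^2}g(x,u)\Big).
\]
This expression is jointly continuous in $(x,u)$ on the open set $(\R^n\setminus\{0\})\times\R^m$.

\section{Robustness of stochastic stability}\label{s:robust}
We first state the main theorem, and then a refinement near the origin under a stronger assumption.
The same margin serves for both.

\subsection{The general case}
The hypothesis on the nominal system is \cite[Assumption~1]{source}.

\begin{assm}\label{a:lyap}
There are $V\in\mc C_0^2(\R^n)$, $\alpha_1,\alpha_2\in\mc K_\infty$ and $\varrho\in\mc{PD}$ with
\begin{align}
    \alpha_1(|x|)\leq V(x)&\leq\alpha_2(|x|) &&\forall x\in\R^n,\label{eq:sandwich}\\
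    \mc L_0V(x)&\leq-\varrho(x) &&\forall x\neq0.\label{eq:nominal}
\end{align}
\end{assm}

Given a smaller decay rate $\rho$, define
\begin{align}
    G&:=\{(x,u): x\neq0,\ \mc L_uV(x)<-\rho(x)\},\label{eq:G}\\
    \delta(x)&:=\tfrac12\dist\big((x,0),\,(\R^n\times\R^m)\setminus G\big).\label{eq:delta}
\end{align}
The following is \cite[Proposition~1]{source} with an explicit, globally Lipschitz margin.
It is proved in Section \ref{s:proof:prop}.

\begin{prop}\label{p:margin}
Under Assumption \ref{a:lyap}, let $\rho$ and $\varrho-\rho$ belong to $\mc{PD}$.
Then the function $\delta$ in \eqref{eq:delta} is $\tfrac12$-Lipschitz, belongs to $\mc{PD}$, and
\begin{equation}
    \mc L_uV(x)<-\rho(x)\quad\text{whenever } x\neq0,\ |u|\leq\delta(x). \label{eq:decrease}
\end{equation}
\end{prop}

Next comes the main theorem, \cite[Theorem~1]{source}, which we prove in Section \ref{s:proof:main}.

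\begin{thm}\label{t:main}
Under Assumption \ref{a:lyap}, let $\delta\in\mc{PD}$ be given by \eqref{eq:delta} with $\rho:=\varrho/2$.
Let $\mf u$ be measurable and locally Lipschitz in $x$ uniformly in $t$, with $|\mf u(t,x)|\leq\delta(x)$ for all $t$ and $x$.
If \eqref{eq:perturbed} has a unique solution for all $x_0$ and $t_0$, then the origin is GASp for \eqref{eq:perturbed}, and
\begin{equation}
    \P\Big[\sup_{t\geq t_0}|x_t|>\varepsilon\Big]\leq\frac{\alpha_2(|x_0|)}{\alpha_1(\varepsilon)}\quad\forall\varepsilon>0. \label{eq:tail}
\end{equation}
\end{thm}

\subsection{A locally proportional margin}
If $G$ contains a cone $|u|<b|x|$ near the origin, then the distance in \eqref{eq:delta} is at least a constant multiple of $|x|$ there.
The next assumption provides such a cone.

\begin{assm}\label{a:growth}
The functions in Assumption \ref{a:lyap} also satisfy
\[
    \limsup_{x\to0}\Big|\tfrac{\del^iV(x)}{\del x^i}\Big|\tfrac{|x|^i}{\varrho(x)}<\infty,\qquad i=1,2.
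\]
\end{assm}

This is \cite[Assumption~2]{source} without the case $i=0$ and without differentiability of $f$ and $g$.
The following result, proved in Section \ref{s:proof:linear}, therefore contains \cite[Theorem~2]{source}.

\begin{thm}\label{t:linear}
Under Assumption \ref{a:growth}, the margin in Theorem \ref{t:main} satisfies $\liminf_{x\to0}\delta(x)/|x|>0$.
\end{thm}

\section{Input-to-state stability}\label{s:iss}
This section is not needed for Theorems \ref{t:main} and \ref{t:linear}.
It concerns inputs $v$ that need not vanish at the origin and enter through a continuous scaling $\gamma:\R^n\to\R_{>0}$:
\begin{equation}
    \td x=f(x,\gamma(x)v)\td t+g(x,\gamma(x)v)\td w. \label{eq:scaled}
\end{equation}
Two assertions about \eqref{eq:scaled} are made in \cite[Theorem~4]{source}.
The first is the Lyapunov inequality below.
We deduce it as in \cite{source}, with explicit functions in place of \cite[Lemma~18]{kellett}.

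\begin{corollary}\label{c:iss}
Under Assumption \ref{a:lyap}, there are a continuous $\gamma:\R^n\to\R_{>0}$ and $\kappa\in\mc K_\infty$ such that $\mc L_{\gamma(x)v}V(x)\leq-\varrho(x)/2$ whenever $x\neq0$ and $|v|\leq\kappa(|x|)$.
\end{corollary}

\begin{proof}
Take $\delta$ from Theorem \ref{t:main} and set
\[
    \kappa(s):=s\min\{\delta(y): s\wedge1\leq|y|\leq1\}.
\]
The minimum is continuous and nondecreasing in $s$, and positive for $s>0$, so $\kappa\in\mc K_\infty$.
Let $\gamma(0):=1$ and $\gamma(x):=\min\{1,\delta(x)/\kappa(|x|)\}>0$ for $x\neq0$.
On the unit ball $\kappa(|x|)\leq\delta(x)$, so $\gamma=1$ there and $\gamma$ is continuous.
Since $\gamma(x)\kappa(|x|)\leq\delta(x)$, the claim follows from \eqref{eq:decrease}.
\end{proof}

The second assertion is that \eqref{eq:scaled} is then stochastically ISS in the sense of \cite[Definition~4]{source}.
For a constant input $v$, that definition requires that for each $\varepsilon>0$ there be $\beta\in\mc{KL}$ and $\zeta\in\mc K$ with
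\begin{equation}
    \P\big[|x_t|\leq\beta(|x_0|,t)+\zeta(|v|)\big]\geq1-\varepsilon\quad\forall t\geq0. \label{eq:siss}
\end{equation}
Under Assumption \ref{a:lyap} alone, this can fail for every $\gamma$.

\begin{example}\label{ex}
Let $n=m=p=1$, $f:=0$ and $g(x,u):=\min\{1,|x|+|u|\}$.
Assumption \ref{a:lyap} holds with $V(x):=|x|^{1/2}$, because
\[
    \mc L_0V(x)=-\tfrac18\min\{|x|^{1/2},|x|^{-3/2}\}\quad\forall x\neq0.
\]
Given any continuous $\gamma>0$, choose the constant input $v:=1/\min_{|x|\leq1}\gamma(x)$.
Then $g(x,\gamma(x)v)=1$ for all $x$, and the solution of \eqref{eq:scaled} from $x_0=0$ at $t_0=0$ is $w_t$.
The probability in \eqref{eq:siss} is $\P[|w_t|\leq\zeta(v)]$, which tends to $0$ as $t\to\infty$.
Thus \eqref{eq:siss} fails for every $\varepsilon<1$.
\end{example}

The criterion \cite[Theorem~1]{liu} invoked in \cite{source} assumes a decay rate of class $\mc K_\infty$.
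Example \ref{ex} shows that the inequality of Corollary \ref{c:iss}, whose rate is only positive definite, cannot replace that assumption.

\section{Proofs}\label{s:proofs}
\subsection{Proof of Proposition \ref{p:margin}}\label{s:proof:prop}
The set $G$ is open by continuity.
It does not contain $(0,0)$, and by \eqref{eq:nominal} it contains $(x,0)$ for every $x\neq0$.
Hence $\delta$ vanishes exactly at $0$.
Being half of a distance function, $\delta$ is $\tfrac12$-Lipschitz, so $\delta\in\mc{PD}$.
If $x\neq0$ and $|u|\leq\delta(x)$, then $(x,u)$ is at distance $|u|<2\delta(x)$ from $(x,0)$ and therefore lies in $G$.
This is \eqref{eq:decrease}. \qed

\subsection{Proof of Theorem \ref{t:main}}\label{s:proof:main}
Let $x_t$ be the solution from $x_0$ at $t_0$, write $u_t:=\mf u(t,x_t)$, and define the continuous nonnegative process
\begin{equation}
    Y_t:=V(x_t)+\int_{t_0}^t\rho(x_s)\td s. \label{eq:Y}
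\end{equation}

\emph{$Y$ is a supermartingale.}
For $k=2,3,\dots$ let $\tau_k:=\inf\{t\geq t_0:|x_t|\notin(1/k,k)\}$.
Before $\tau_k$, the pair $(x_t,u_t)$ stays in a compact subset of $(\R^n\setminus\{0\})\times\R^m$.
So It\^o's formula applies and gives
\begin{align*}
    Y_{t\wedge\tau_k}=V(x_0)&+\int_{t_0}^{t\wedge\tau_k}\big(\mc L_{u_s}V(x_s)+\rho(x_s)\big)\td s\\
    &+\int_{t_0}^{t\wedge\tau_k}\tfrac{\del V(x_s)}{\del x}g(x_s,u_s)\td w_s ,
\end{align*}
with bounded integrands.
The first integral is nonincreasing by \eqref{eq:decrease} and the second is a martingale.
Hence $Y_{t\wedge\tau_k}$ is a supermartingale.

The $\tau_k$ increase to a stopping time $\tau$.
If $\tau<\infty$, then $|x_{\tau_k}|\notin(1/k,k)$ and $x_{\tau_k}\to x_\tau$, which forces $x_\tau=0$.
Both coefficients of \eqref{eq:perturbed} vanish at $x=0$ because $\delta(0)=0$.
The stopped process $x_{t\wedge\tau}$ is therefore a solution too, and by uniqueness it equals $x_t$.
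As $\rho(0)=0$, we obtain $Y_{t\wedge\tau_k}\to Y_{t\wedge\tau}=Y_t$ almost surely.
The conditional Fatou lemma now gives, for $t_0\leq s\leq t$,
\[
    \E[Y_t\,|\,\mc F_s]\leq\liminf_{k\to\infty}\E[Y_{t\wedge\tau_k}\,|\,\mc F_s]\leq\lim_{k\to\infty}Y_{s\wedge\tau_k}=Y_s .
\]
In particular $\E[Y_t]\leq V(x_0)<\infty$, and $Y$ is a supermartingale.

\emph{Stability.}
By \eqref{eq:sandwich}, $\alpha_1(|x_t|)\leq Y_t$ and $Y_{t_0}\leq\alpha_2(|x_0|)$.
So (M1) with $\lambda=\alpha_1(\varepsilon)$ yields \eqref{eq:tail}, whose right-hand side tends to $0$ as $x_0\to0$.

\emph{Attractivity.}
By (M2), $Y_t$ has a finite limit on almost every path; fix such a path.
The integral in \eqref{eq:Y} is nondecreasing and at most $Y_t$, so it converges.
Hence $V(x_t)$ has a finite limit $\ell\geq0$.
If $\ell>0$, then $x_t$ eventually stays in $\{x:\ell/2\leq V(x)\leq2\ell\}$.
By \eqref{eq:sandwich} this set is compact and omits $0$, so $\rho$ has a positive minimum on it and the integral diverges, a contradiction.
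Thus $\ell=0$, and $x_t\to0$ by \eqref{eq:sandwich}. \qed

\subsection{Proof of Theorem \ref{t:linear}}\label{s:proof:linear}
Choose $r,C>0$ such that $\big|\tfrac{\del^iV(x)}{\del x^i}\big|\leq C\varrho(x)|x|^{-i}$ for $0<|x|\leq r$ and $i=1,2$.
Let $L>0$ be a Lipschitz constant of $f$ and $g$ on $\{|x|\leq r,\,|u|\leq r\}$, with $g$ measured in the Frobenius norm.
For $x\neq0$ and $|u|\leq|x|\leq r$, the matrices $g_\pm:=g(x,u)\pm g(x,0)$ satisfy $\|g_-\|\leq L|u|$ and $\|g_+\|\leq3L|x|$.
Since the Hessian of $V$ is symmetric,
\begin{align*}
    \mc L_uV(x)-\mc L_0V(x)&=\tfrac{\del V(x)}{\del x}\big(f(x,u)-f(x,0)\big)\\
    &\quad+\tfrac12\Tr\Big(g_-^\top\tfrac{\del^2V(x)}{\del x^2}g_+\Big)\\
    &\leq K\varrho(x)|u|/|x|,
\end{align*}
where $K:=CL+\tfrac32CL^2$.
Put $b:=\min\{1,1/(2K)\}$.
By \eqref{eq:nominal}, the set $G$ for $\rho=\varrho/2$ contains every $(y,u)$ with $|y|\leq r$ and $|u|<b|y|$.

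Now let $0<|x|\leq r/2$.
A point $(y,u)$ at distance less than $b|x|/2$ from $(x,0)$ satisfies $|x|/2<|y|<r$ and $|u|<b|x|/2<b|y|$, so it lies in $G$.
Hence $\delta(x)\geq b|x|/4$. \qed

\section{Conclusion}\label{s:conclusion}
The robustness theorem of \cite{source} follows, under its original hypotheses, from one distance function and one supermartingale.
The resulting margin is globally Lipschitz, and under Assumption \ref{a:growth} it is proportional to the state near the origin.
For perturbations that persist at the origin, Assumption \ref{a:lyap} gives a Lyapunov inequality for a scaled input, but it does not by itself give stochastic ISS.

\end{document}
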